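# The Minimax Rate for the Spectrum of Overlapping Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

The overlapping continuous community assignment model (OCCAM) of Zhang, Levina and Zhu describes how communities connect through a $K\times K$ matrix $B$. For a network with $n$ nodes and average degree of order $d$, their analysis estimates $B$ with error $d^{-1/5}$. Later methods reach $d^{-1/2}$ up to logarithms, which is minimax in the closely related degree-corrected mixed membership model. We show that under OCCAM the minimax rate for the eigenvalues of $B$ is $(nd)^{-1/6}$, the inverse sixth root of the number of edges. The upper and lower bounds match up to constants for all degrees from a large constant to $n^{1/2-\epsilon}$, and the exponent changes at $d=\sqrt n$. This is also the rate for $B$ itself when $K=2$, and under the planted partition model for every $K$. For general $B$ and $K\ge3$, we construct two matrices with the same spectrum that cannot be told apart, although at bounded degree their entries differ by order $(\log n)^{-2}$.

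## 1 Introduction

Many networks consist of communities that share some of their nodes. Models for such networks have two kinds of parameters: the memberships of individual nodes, and a matrix $B$ describing how strongly the communities are connected. A node's membership is informed only by the roughly $d$ edges at that node, and its minimax rate is $d^{-1/2}$ (Jin and Ke, 2017; Ke and Wang, 2022). The matrix $B$ affects every edge, so one may hope to estimate it much more accurately. The obstacle is that $B$ is defined through the pure nodes, which are hard to distinguish from slightly mixed ones.

We study this problem under the overlapping continuous community assignment model (OCCAM) of Zhang, Levina and Zhu (2014), henceforth ZLZ. Two features of their setting will matter. Membership vectors have unit *Euclidean* norm, and degree parameters are drawn *independently* of memberships. ZLZ introduce the first as a normalization and the second to simplify the analysis.

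We first review what is known about $B$. For fixed $K$ and $d\gg\log n$, ZLZ estimate the rows of $B^{1/2}$ by $K$-medians with error $d^{-1/5}$. Methods that locate the vertices of a simplex or cone improve this to $d^{-1/2}$ up to logarithms (Jin, Ke and Luo, 2017; Mao, Sarkar and Chakrabarti, 2018). Jiang and Fan (2024) prove a matching lower bound in the degree-corrected mixed membership model, where memberships sum to one and node parameters are deterministic. Faster rates have required further restrictions. Noskov and Panov (2023) obtain $(nd)^{-1/2}$ for dense networks without degree correction, with many pure nodes and additional conditions on the memberships. At bounded degree, Hopkins and Steurer (2017) obtain partial recovery for Dirichlet memberships. We know of no earlier estimator of the spectrum of $B$ that is consistent at bounded degree when the distribution of the mixed memberships is arbitrary.

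In this paper we determine how far these rates can be improved under the assumptions of ZLZ. For $d\le n^{1/2-\epsilon}$, the eigenvalues of $B$ have minimax rate exactly $(nd)^{-1/6}$. This is polynomially faster than $d^{-1/2}$, and it tends to zero even when $d$ is bounded. The lower bound already holds for planted partitions with an arbitrarily small fixed proportion of mixed nodes. The gain does not extend to the entries of a general $B$ once $K\ge3$.

Several of our tools come from other work. Subgraph counts were used to estimate moments by Bickel, Chen and Levina (2011), and star counts with sample splitting by Anandkumar et al. (2014). Markovsky, Kukush and Van Huffel (2004) fit ellipsoids to noisy points using debiased moments. Our lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999). Hiding an atom at an endpoint by Chebyshev extrapolation, and the factor $(\log n)^{-3/2}$ this produces, appear in Carpentier et al. (2021) for a one-dimensional Gaussian model. The new ingredients are the stability inequality in Theorem 2.1 and a construction showing that its cube root is unavoidable.

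Section 2 describes the model and explains why the spectrum is special. Section 3 gives the estimator, and Section 4 states the upper and lower bounds. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 The model and its spectrum

### 2.1 The model

Vectors are rows, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm. We write $e_k$ for the coordinate vectors and $\mathbf 1$ for the vector of ones.

Each node has a degree parameter $\theta_i\sim F_\Theta$ and a membership vector $Z_i\sim F_Z$, where $F_Z$ is a distribution on $\{z\in\mathbb R^K:z\ge0,\ |z|=1\}$. All these variables are independent. Given them, the entries $A_{ij}$, $i<j$, of the symmetric adjacency matrix are independent Bernoulli variables with means
$$W_{ij}=\alpha\,\theta_i\theta_j\,Z_iBZ_j^T. \tag{2.1}$$
A node is *pure* if $Z_i=e_k$ for some $k$, and *mixed* otherwise. All of $\alpha,B,F_\Theta,F_Z$ are unknown.

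Fix global constants $K\ge2$, $m_B\in(0,1)$, $M_\theta>1$ and $\pi_0\in(0,1/K)$. Let $\mathcal C(n,d)$ be the class of models satisfying the following conditions.

- **C1.** $d/2\le n\alpha\le2d$.
- **C2.** $B$ is symmetric with nonnegative entries and unit diagonal, and $\lambda_{\min}(B)\ge m_B$.
- **C3.** $F_\Theta$ is supported on $(0,M_\theta)$ and has mean 1.
- **C4.** $F_Z(\{e_k\})\ge\pi_0$ for every $k$.

The distribution of the mixed memberships is otherwise arbitrary. Throughout, $n$ is sufficiently large and $d_0\le d\le n/d_0$, where $d_0$ is a large constant. Unless stated otherwise, $d_0$, $c$ and $C$ depend only on the global constants. Some lower bound on $d$ is needed even without overlaps (Mossel, Neeman and Sly, 2015).

### 2.2 Identifiability of the spectrum

We will see that the network gives access to two objects. The first is the set of moments of $Y=\theta ZH$, for an unknown invertible matrix $H$. The second is a matrix $G$ such that $HG^{-1}H^T$ is proportional to $B$. Since $\operatorname{tr}B=K$, the spectrum of $B$ is determined once $H$ is known up to a scalar and a left orthogonal factor. The next theorem shows that four moments suffice for this.

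Put $r_w=M_\theta\sqrt{2/\pi_0}$ and $\kappa=\max\{2KM_\theta r_w,\ m_B^{-1}\sqrt{32/\pi_0}\}$. Let $\mathcal P$ be the set of triples $(H,F_\Theta,F_Z)$ such that C3 and C4 hold and the singular values of $H$ lie in $[1/\kappa,\kappa]$. We use the same letter $P$ for a triple and for the law of $\theta ZH$ under it. For a polynomial $f$, write $Pf=\int f\,dP$ and $\|f\|_P=(Pf^2)^{1/2}$, and let $\|f\|$ be the Euclidean norm of its coefficients.

**Theorem 2.1.** *Let $P,P'\in\mathcal P$ have matrices $H,H'$. Suppose that for every polynomial $f$ of degree at most 4,*
$$|Pf-P'f|\le\tau_1(\|f\|_P+\|f\|_{P'})+\tau_2\|f\|. \tag{2.2}$$
*Then for some $s\in[\kappa^{-2},\kappa^2]$, the matrix $T=sHH'^{-1}$ satisfies*
$$\|TT^T-I\|\le C(\tau_1^{1/2}+\tau_2^{1/3}).$$

The idea is easiest to see when the moments agree exactly. Independence then forces $T$ to preserve the length of almost every membership vector of $P$, and $T^{-1}$ to do the same for $P'$. Applied to pure nodes, this says that the rows of both $T$ and $T^{-1}$ are unit vectors. The singular values of $T$ therefore satisfy $\sum_k(\sigma_k-\sigma_k^{-1})^2=0$, so $T$ is orthogonal. The argument uses the existence of pure nodes without locating them.

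## 3 A moment algorithm for estimating the spectrum

The algorithm takes $A$, $d$ and the global constants as input. Fix disjoint sets of nodes $S_1,S_2,S_3$, each of size $N=\lfloor n/3\rfloor$, and let $\bar d=2KM_\theta^2d$.

1. In the bipartite graph between $S_1$ and $S_2$, delete all edges at nodes of degree above $2\bar d$. Let $\hat U\in\mathbb R^{N\times K}$ contain the $K$ leading right singular vectors of the resulting $S_1\times S_2$ matrix. For $j\in S_2$, let $w_j$ be the projection of row $j$ of $\sqrt N\hat U$ onto the ball of radius $r_w$.

2. Compute
$$\hat G=\frac{n}{dN^2}\sum_{j\ne j'\in S_2}A_{jj'}\,w_j^Tw_{j'}.$$

3. Define a linear functional $\hat E$ on polynomials of degree at most 4 by $\hat E1=1$ and
$$\hat E(y_{k_1}\cdots y_{k_q})=\frac1N\sum_{i\in S_3}\ \frac1{N^q}\sum_{\substack{j_1,\dots,j_q\in S_2\\ \text{distinct}}}\ \prod_{r=1}^q\frac nd A_{ij_r}w_{j_rk_r}.$$

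4. Choose $\hat P\in\mathcal P$, with matrix $\hat H$, that comes within 1 of minimizing
$$J(P')=\sup_{f\ne0,\ \deg f\le4}\ \frac{|\hat Ef-P'f|}{n^{-1/2}\|f\|_{P'}+(nd)^{-1/2}\|f\|}.$$

5. Output the eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_K$ of $\hat H\hat G^{-1}\hat H^T$, rescaled to sum to $K$. If $\hat G$ is not positive definite, output $(1,\dots,1)$.

The criterion $J$ is a continuous function of the moments of $P'$ up to order 8. Step 4 is therefore a problem of fixed dimension, and $\hat P$ can be chosen measurably from a countable dense set.

The two terms in the denominator of $J$ account for the randomness of the nodes and of the edges, respectively. Keeping them separate is what gives the rate $(nd)^{-1/6}$ in place of $n^{-1/6}$.

## 4 Minimax rates

### 4.1 Main result

Define the minimax risk
$$\mathcal R(n,d)=\inf_{\hat\lambda}\ \sup_{\mathcal C(n,d)}\ \mathbb E\max_k|\hat\lambda_k-\lambda_k(B)|.$$

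**Theorem 4.1 (Main theorem).** *Fix $\epsilon\in(0,1/2)$.*

*(a) If $d_0\le d\le n^{1/2-\epsilon}$, then*
$$c_\epsilon\,(nd)^{-1/6}\le\mathcal R(n,d)\le C\,(nd)^{-1/6}.$$
*The algorithm of Section 3 attains the upper bound for all $d_0\le d\le\sqrt n$.*

*(b) Let $r_{n,d}=\min\{(nd)^{-1/6},d^{-1/2}\}$. For all $d_0\le d\le n/d_0$,*
$$c_\epsilon\,n^{-\epsilon}\,r_{n,d}\le\mathcal R(n,d)\le C\,r_{n,d}\sqrt{\log n}.$$

The two terms in $r_{n,d}$ cross at $d=\sqrt n$. Thus the vertex hunting rate $d^{-1/2}$ has the optimal exponent above that degree and is suboptimal below it.

When $K=2$ the eigenvalues are $1\pm B_{12}$, so Theorem 4.1 gives the minimax rate for $B$ itself. With three or more communities, the entries are much harder to estimate than the eigenvalues.

**Theorem 4.2.** *Let $K\ge3$ and $\eta\in(0,1-K\pi_0)$. There are two models in $\mathcal C(n,d)$ with the following properties. Both have $\alpha=d/n$ and $\theta_i\equiv1$, and a node is mixed with probability at most $\eta$. The laws of $A$ are within $12/n$ in total variation. The two matrices $B$ have the same spectrum, but their largest off-diagonal entries differ by at least*
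$$\frac{c_\eta}{(\log n)^{3/2}\sqrt{d+\log n}}. \tag{4.1}$$

No estimator can therefore recover $B$, up to relabeling, at a rate faster than (4.1). At bounded degree the spectrum has rate $n^{-1/6}$, while the error in the entries is at least of order $(\log n)^{-2}$.

The hardest cases for the spectrum have only pure and nearly pure nodes. Well-spread overlap makes the problem easier, even when there are no pure nodes.

**Proposition 4.3.** *Replace C4, in both $\mathcal C(n,d)$ and $\mathcal P$, by the condition that $\mathbb E(Z\Delta Z^T)^2\ge\pi_0\|\Delta\|_F^2$ for all symmetric $\Delta$. Then the algorithm has risk at most $Cn^{-1/2}$.*

Every $F_Z$ with a density on the sphere satisfies this condition for some $\pi_0>0$.

### 4.2 Example: the planted partition model

ZLZ illustrate their theory with $B(\rho)=(1-\rho)I+\rho\mathbf 1^T\mathbf 1$. Here $\rho=1-\lambda_K(B)$, so the upper bounds of Theorem 4.1 apply to $\rho$. The lower bounds come from the same example.

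**Theorem 4.4.** *Fix $\rho_0\in(0,1-m_B)$, $\eta\in(0,1-K\pi_0)$ and $\epsilon\in(0,1/2)$. There are two models in $\mathcal C(n,d)$, with matrices $B(\rho_0)$ and $B(\rho_1)$, whose laws of $A$ are within $1/2$ in total variation and for which*
$$\rho_1-\rho_0\ge c_{\rho_0,\eta,\epsilon}\,\min\{(nd)^{-1/6},\ n^{-\epsilon/3}d^{-1/2}\}.$$
*In both models a node is mixed with probability at most $\eta$, and $\theta_i$ is bounded away from zero.*

The exponent arises as follows. We increase $\rho$ by order $\delta$ by moving the pure nodes a distance of order $\delta$ toward one another. A few nearly pure nodes conceal the move. Keeping the memberships on the unit sphere then changes the degrees by factors that vary by $\delta^2$ among the nodes near a vertex. What remains detectable is a covariance of order $\delta^3$ between degree and position, and the network cannot resolve this below $(nd)^{-1/2}$.

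For small $\eta$, the models in Theorems 4.2 and 4.4 also meet the regularity conditions of ZLZ. Their conditions A1–A3 follow from C2–C4 and the lower bound on $\theta_i$. Their condition B asks that the population $K$-medians loss at centers $S$ exceed its value at $B^{1/2}$ by a constant multiple of
$$D_H=\min_\sigma\max_k|S_{\sigma(k)}-(B^{1/2})_k|.$$
As in their proof, we consider centers in the ball of radius 3.

To verify this condition, note that the rows of $B^{1/2}$ are unit vectors at mutual distance at least $s_0=\sqrt{2m_B}$. Let $u$ be the largest distance from one of these rows to its nearest center. If $u<s_0/2$, the nearest centers are distinct and $D_H=u$. Otherwise $D_H\le4\le8u/s_0$. Pure nodes thus add at least $\pi_0s_0D_H/8$ to the loss, while mixed nodes remove at most $\eta D_H$. The condition holds whenever $\eta\le\pi_0s_0/16$.

## 5 Discussion

The Euclidean normalization of OCCAM, combined with independent degree parameters, determines memberships up to an orthogonal transformation from four moments. Quantities invariant under that transformation, such as the spectrum of $B$, can then be estimated at a polynomial rate in bounded-degree networks. For $K\ge3$, the remaining rotation cannot in general.

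The results have limitations. The upper bound relies on independence: the remark at the end of the Appendix shows that a vanishingly small dependence of $\theta_i$ on $Z_i$ brings back the lower bound (4.1), even for $\rho$. For $d\ge n^{1/2-o(1)}$ we determine the exponent but not the logarithmic factors. We keep $K$ fixed and do not find the smallest admissible $d_0$. Finally, Step 4 of the algorithm is nonconvex, and we have not studied its numerical performance.

## 6 Appendix

### 6.1 Proof of identifiability

*Proof of Theorem 2.1.* Define the quadratic forms
$$Q(y)=|yH^{-1}|^2,\qquad Q'(y)=s^2|yH'^{-1}|^2,\qquad D=Q'-Q,$$
where $s>0$ is chosen so that $PD=0$. Then $s\in[\kappa^{-2},\kappa^2]$, so $T$ and $T^{-1}$ are bounded. With $\Delta=TT^T-I$,
$$D(zH)=z\Delta z^T=|zT|^2-|z|^2,\qquad D(zH')=s^2\big(|z|^2-|zT^{-1}|^2\big). \tag{6.1}$$

Put $\Omega=PD^2+P'D^2$. Each of the polynomials $D$, $Q'D$ and $D^2$ has coefficient norm at most $C\|\Delta\|$. Since $P$ and $P'$ have bounded support, each also has $L^2$ norm at most $C\sqrt\Omega$ under both laws. By (2.2), for each of these three polynomials,
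$$|Pf-P'f|\le\mathcal D:=C\big(\tau_1\sqrt\Omega+\tau_2\|\Delta\|\big).$$

We first use independence. Under $P$ we have $Q(Y)=\theta^2$ and $D(Y)=\theta^2D(ZH)$. Hence
$$P(QD)=\frac{\mathbb E\theta^4}{\mathbb E\theta^2}\,PD=0.$$
The same calculation under $P'$ gives $|P'(Q'D)|\le s^2M_\theta^2|P'D|\le C\mathcal D$. Since $D^2=Q'D-QD$,
$$PD^2=P(Q'D)\le|P'(Q'D)|+\mathcal D\le C\mathcal D.$$
Therefore $\Omega\le2PD^2+\mathcal D\le C\mathcal D$, which rearranges to
$$\Omega\le C\big(\tau_1^2+\tau_2\|\Delta\|\big). \tag{6.2}$$

We next use the pure nodes. By C4, (6.1) and $\mathbb E\theta^4\ge1$, for every $k$,
$$PD^2\ge\pi_0\big(|e_kT|^2-1\big)^2,\qquad P'D^2\ge\pi_0s^4\big(|e_kT^{-1}|^2-1\big)^2.$$
The singular values $\sigma_k$ of $T$ thus satisfy
$$\sum_k(\sigma_k-\sigma_k^{-1})^2=\|T\|_F^2+\|T^{-1}\|_F^2-2K\le C\sqrt\Omega.$$
It follows that $\|\Delta\|^2\le\sum_k\sigma_k^2(\sigma_k-\sigma_k^{-1})^2\le C\sqrt\Omega$. Combining this with (6.2) gives $\|\Delta\|^4\le C(\tau_1^2+\tau_2\|\Delta\|)$, and the theorem follows. ∎

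### 6.2 Proof of the upper bounds

**Proof outline.** Lemma 6.1 shows that the weights $w_j$ define a well-conditioned matrix $H$. They need not be consistent estimates of anything. Lemma 6.2 controls $\hat G$ and $\hat E$, and Theorem 2.1 converts these bounds into a bound on the spectrum.

Let $X_r$ be the matrix with rows $\theta_iZ_i$, $i\in S_r$, and let $w$ be the matrix with rows $w_j$. Set
$$\bar\alpha=n\alpha/d,\qquad\Gamma=X_2^Tw/N,\qquad H=\bar\alpha B\Gamma,\qquad G=\bar\alpha\Gamma^TB\Gamma.$$
If $\Gamma$ is invertible, then $HG^{-1}H^T=\bar\alpha B$. Let $\mathcal F$ be the $\sigma$-field generated by the node variables in $S_1\cup S_2$ and the edges between $S_1$ and $S_2$. Then $w$, $\Gamma$, $H$ and $G$ are $\mathcal F$-measurable.

We use Theorem 2.1 of Le, Levina and Vershynin (2017) in the following form. Consider a graph on $n$ nodes with independent edges of probability at most $\bar d/n$. With probability at least $1-1/n$, deleting the edges at any set of at most $10n/\bar d$ nodes leaves an adjacency matrix $A'$ with
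$$\|A'-\mathbb EA\|\le C\big(\sqrt{\bar d}+\sqrt{d'}\big),$$
where $d'$ is the largest remaining degree.

**Lemma 6.1.** *On an event $\mathcal E\in\mathcal F$ of probability at least $1-C/n$, the singular values of $\Gamma$ lie in $[\sqrt{\pi_0/8},\,M_\theta r_w]$. On this event, those of $H$ lie in $[1/\kappa,\kappa]$.*

*Proof.* By C3 and C4, $\mathbb E[\theta^2Z^TZ]\succeq\pi_0I$. Hoeffding's inequality gives $X_r^TX_r/N\succeq(\pi_0/2)I$ for $r=1,2$, except with probability $Ce^{-cn}$. Condition on node variables for which this holds.

Every edge probability is at most $\bar d/n$. On either side of the bipartite graph the degrees are independent, and each exceeds $2\bar d$ with probability at most $1/\bar d$ by Chebyshev's inequality. If $\bar d\le\sqrt n$, Chernoff's bound shows that at most $10n/\bar d$ nodes are trimmed, except with probability $Ce^{-c\sqrt n}$. If $\bar d>\sqrt n$, no node is trimmed, except with probability $ne^{-\bar d/3}$.

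By the quoted theorem, the trimmed block is within $C\sqrt d$ of $\alpha X_1BX_2^T$ with probability at least $1-C/n$. The latter matrix has rank $K$, and its $K$th singular value is at least $cd$. Its right singular space is spanned by the columns of $U=X_2(X_2^TX_2)^{-1/2}$. By Wedin's $\sin\Theta$ theorem, $\|\hat U-UO\|_F\le Cd^{-1/2}$ for some orthogonal $O$.

The rows of $\sqrt NUO$ lie in the ball of radius $r_w$, and projection onto this ball is a contraction. Hence $\|w-\sqrt NUO\|_F\le C\sqrt{N/d}$, and
$$\|\Gamma-(X_2^TX_2/N)^{1/2}O\|\le Cd^{-1/2}.$$
This gives the lower bound on the singular values when $d_0$ is large. The upper bound follows from $|\theta_jZ_j|\le M_\theta$ and $|w_j|\le r_w$. ∎

On $\mathcal E$, the true triple $P=(H,F_\Theta,F_Z)$ belongs to $\mathcal P$.

**Lemma 6.2.** *On $\mathcal E$, we have $\mathbb E[\|\hat G-G\|^2\mid\mathcal F]\le C/(nd)$ and $\mathbb E[J(P)^2\mid\mathcal F]\le C$.*

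*Proof.* Given $\mathcal F$, the edges inside $S_2$ are independent. Each entry of $\hat G$ has bias $O(1/n)$, from the omitted terms $j=j'$. Its variance is at most $C(n/d)^2N^{-2}(d/n)\le C/(nd)$. This proves the first claim.

For $i\in S_3$ let $Y_i=\theta_iZ_iH$, and let $P_N$ be the empirical law of these vectors. Condition further on the node variables in $S_3$. The vectors $(n/d)A_{ij}w_j$ are then independent. Their means are bounded, and the average of these means over $j\in S_2$ is exactly $Y_i$. The term of node $i$ in Step 3 therefore has mean $Y_{ik_1}\cdots Y_{ik_q}+O(1/n)$, the error coming from tuples with a repeated index.

For the variance of this term, disjoint tuples contribute nothing. There are $O(N^{2q-l})$ pairs of tuples sharing $l\ge1$ indices, and each pair has covariance $O((n/d)^l)$. The variance is thus at most $C\sum_{l=1}^qd^{-l}\le C/d$. The terms of different nodes $i$ are conditionally independent, so
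$$\mathbb E\Big[\sup_{\|f\|\le1}|\hat Ef-P_Nf|^2\ \Big|\ \mathcal F\Big]\le\frac C{nd}. \tag{6.3}$$

Given $\mathcal F$ alone, the $Y_i$ are i.i.d. with law $P$. Let $f_1,\dots,f_l$ be an $L^2(P)$-orthonormal basis of the polynomials of degree at most 4, modulo those that vanish $P$-almost surely. Almost surely, for all such polynomials $f$,
$$|P_Nf-Pf|^2\le\|f\|_P^2\sum_{r=1}^l(P_Nf_r-Pf_r)^2.$$
The sum has conditional expectation at most $l/N$. Together with (6.3), this proves the second claim. ∎

*Proof of the upper bounds in Theorem 4.1.* The loss is at most $K$, so the complement of $\mathcal E$ contributes at most $C/n$ to the risk.

On $\mathcal E$, both $J(P)$ and $J(\hat P)$ are at most $J_0=J(P)+1$. Thus (2.2) holds for $P$ and $\hat P$ with $\tau_1=J_0n^{-1/2}$ and $\tau_2=2J_0(nd)^{-1/2}$. By Theorem 2.1, $T=sH\hat H^{-1}$ satisfies
$$\|TT^T-I\|\le CJ_0\big(n^{-1/4}+(nd)^{-1/6}\big).$$

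We have $\hat HG^{-1}\hat H^T=s^2\bar\alpha\,T^{-1}BT^{-T}$. By the polar decomposition, $T^{-1}$ is within $C\|TT^T-I\|$ of an orthogonal matrix. Weyl's inequality and $\operatorname{tr}B=K$ give
$$\max_k|\hat\lambda_k-\lambda_k(B)|\le C\big(\|TT^T-I\|+\|\hat G-G\|\big)$$
when the sum on the right is below a small constant. Otherwise the inequality holds because the loss is bounded. By Lemma 6.2, the risk is at most $C(n^{-1/4}+(nd)^{-1/6})$. This is at most $C(nd)^{-1/6}$ for $d\le\sqrt n$.

For $d>\sqrt n$ we need the vertex hunting rate $\sqrt{\log n/d}$. This rate is known, and we include a short proof under our conditions. Let $\hat Y_i=\frac n{dN}\sum_{j\in S_2}A_{ij}w_j$ and $\tau=C\sqrt{\log n/d}$. By Bernstein's inequality, $\max_{i\in S_3}|\hat Y_i-Y_i|\le\tau$ with probability at least $1-C/n$. Since $\mathbb P(\theta\ge1/2)\ge1/(2M_\theta)$, with the same probability every community has a pure node in $S_3$ with $\theta_i\ge1/2$.

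Choose any $H'$ with singular values in $[1/\kappa,\kappa]$ such that:

- every $\hat Y_i$ is within $\tau$ of the cone $\{zH':z\ge0\}$;
- for each $k$, some $\hat Y_i$ is within $\tau$ of $\{te_kH':t\ge1/2\}$.

On $\mathcal E$ and the events above, $H$ qualifies. For any qualifying $H'$, all entries of $T=HH'^{-1}$ and of $T^{-1}$ lie in $[-C\tau,C]$.

For $k\ne l$, the terms of $\sum_jT_{kj}(T^{-1})_{jl}=0$ are all at least $-C\tau$, so they are all $O(\tau)$. Row $j$ of $T^{-1}$ has an entry of modulus at least $c$, say in column $l(j)$. Hence $T_{kj}=O(\tau)$ for $k\ne l(j)$. Since $T^{-1}$ is bounded, $j\mapsto l(j)$ is a permutation and $T_{l(j)j}\ge c$.

Rescaling $H'\hat G^{-1}H'^T$ to have unit diagonal therefore recovers $B$, up to a permutation, with error $O(\tau+\|\hat G-G\|)$. We output its eigenvalues, or $(1,\dots,1)$ if no $H'$ qualifies or $\hat G$ is not positive definite. The risk is at most $C\tau$. ∎

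*Proof of Proposition 4.3.* Taking $\Delta=v^Tv$ with $|v|=1$ gives $\mathbb E(Zv^T)^2\ge\mathbb E(Zv^T)^4\ge\pi_0$. Thus Lemmas 6.1 and 6.2 still hold. Inequality (6.2) did not use C4, and (6.1) now gives $\Omega\ge\pi_0\|\Delta\|^2$ for $\Delta=TT^T-I$. Hence $\|\Delta\|\le C(\tau_1+\tau_2)$. The rest of the argument is unchanged. ∎

### 6.3 Proof of the lower bounds

**Proof outline.** Lemma 6.3 hides the displacement of an atom from all polynomials of a given degree. Lemma 6.4 gives two ways of showing that networks are close: moving latent positions slightly, and matching their moments. Neither is enough alone for Theorem 4.4. We combine them through Lemma 6.5, which compensates for a change of weights by a change of positions.

We write $[t]$ for the point mass at $t$. For a signed measure $\nu$, we write $\nu_\pm$ for its positive and negative parts, $|\nu|=\nu_++\nu_-$, and $\|\nu\|$ for the mass of $|\nu|$. Its image under a map $\gamma$ is $\gamma_\#\nu$.

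**Lemma 6.3.** *Let $m\ge1$, $\eta\in(0,1)$ and $L=1+8m^2/\eta$. There is a signed measure $\nu$ with exactly $m+1$ atoms $1=a_0<\dots<a_m=L$ such that $\|\nu\|\le\eta/2$ and*
$$\int f\,d\nu=f(0)-f(1)$$
*for every polynomial $f$ of degree at most $m$.*

*Proof.* Let $f_*(t)=T_m\big((L+1-2t)/(L-1)\big)$, where $T_m$ is the Chebyshev polynomial. Let $a_j$ be its extremal points in $[1,L]$, so that $f_*(a_j)=(-1)^j$. Lagrange interpolation gives $f(0)=\sum_jc_jf(a_j)$, where $c_j=\prod_{i\ne j}a_i/(a_i-a_j)$. The sign of $c_j$ is $(-1)^j$, and $c_0>1$.

Put $\nu=\sum_jc_j[a_j]-[1]$. Using $T_m(1+x)\le\cosh(m\sqrt{2x})\le e^{m^2x}$, we get
$$\|\nu\|=f_*(0)-1=T_m\big(1+\eta/(4m^2)\big)-1\le e^{\eta/4}-1\le\eta/2.\qquad∎$$

Now fix a matrix $B_0$ that satisfies C2 and has strictly positive entries. Constants below may depend on $B_0$. Let
$$\mathcal X=\{sz:\ 1/2\le s\le2,\ |z-e_k|\le r_0\text{ for some }k\},$$
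where $r_0$ is small enough that $c\le xB_0x'^T\le16K$ for all $x,x'\in\mathcal X$. For a law $P$ on $\mathcal X$, let $\mathbb G(P)$ be the law of the network with i.i.d. positions $x_i\sim P$ and edge probabilities $(d/n)x_iB_0x_j^T$. These probabilities are at most $1/2$ when $d_0\ge32K$.

An *arc* is a map $\gamma(t)=s(v+tb)/|v+tb|$, where $s\in[1/2,2]$, $|v|=1$, $|v-e_k|\le r_0/2$ for some $k$, and $|b|\le2\sqrt K$.

**Lemma 6.4.** *There is a constant $R_0\in(0,1/(2\sqrt K)]$ such that the following hold for all laws $P,P'$ on $\mathcal X$.*

*(a) For any coupling $(x,x')$ of $P$ and $P'$,*
$$\mathrm{TV}(\mathbb G(P),\mathbb G(P'))^2\le Cnd\,\mathbb E|x-x'|^2.$$

*(b) Let $0<R\le1$ and $0<\omega\le1/2$. Suppose $P-P'$ is an average of measures $\gamma_\#\sigma$, where each $\gamma$ is an arc, and each $\sigma$ is a signed measure on $[0,R_0R\omega]$ that has $\|\sigma\|\le6$ and annihilates polynomials of degree at most $m$. Then*
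$$\mathrm{TV}(\mathbb G(P),\mathbb G(P'))\le12\,n\,e^{dR^2}\omega^{m+1}.$$

*Proof.* (a) Couple the positions independently across nodes. Given the positions, the Kullback–Leibler divergence contributed by the pair $\{i,j\}$ is at most $C(d/n)(|x_i-x_i'|^2+|x_j-x_j'|^2)$. Sum over pairs, and apply convexity and Pinsker's inequality.

(b) Write $|v+tb|=(1+2t\,vb^T+t^2|b|^2)^{1/2}$. For small $R_0$, this extends every arc analytically to the complex disc $|t|\le R_0$. On that disc $|\gamma(t)-\gamma(0)|\le C|t|$, and $\gamma(t)\in\mathcal X$ for real $t$.

Change the law of the positions from $P$ to $P'$ one node at a time. At the step for node $i$, condition on all other positions and on all edges not at $i$. Let $p_j(t)=(d/n)\gamma(t)B_0x_j^T$. The probability that the edges at $i$ fall in a set $E\subset\{0,1\}^{n-1}$, when $x_i=\gamma(t)$, is
$$\Phi(t)=\sum_{a\in E}\prod_{j\ne i}p_j(t)^{a_j}(1-p_j(t))^{1-a_j}.$$
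This function is analytic on the disc. By the Cauchy–Schwarz inequality, for complex $t$,
$$|\Phi(t)|^2\le\prod_{j\ne i}\left(\frac{|p_j(t)|^2}{p_j(0)}+\frac{|1-p_j(t)|^2}{1-p_j(0)}\right)=\prod_{j\ne i}\left(1+\frac{|p_j(t)-p_j(0)|^2}{p_j(0)(1-p_j(0))}\right)\le e^{Cd|t|^2}.$$

After decreasing $R_0$, we have $|\Phi|\le e^{dR^2}$ on $|t|\le R_0R$. By Cauchy's estimates, $\Phi$ differs from its Taylor polynomial of degree $m$ by at most $2e^{dR^2}\omega^{m+1}$ on $[0,R_0R\omega]$. Hence $|\int\Phi\,d\sigma|\le12e^{dR^2}\omega^{m+1}$. Average over $(\gamma,\sigma)$, take the supremum over $E$, and sum over the $n$ steps. ∎

**Lemma 6.5.** *Let $\mu=\sum_{j=0}^mp_j[a_j]$ be a probability measure with distinct atoms in $[1,L]$ and all $p_j>0$. For every probability vector $q$ there is a random pair $(t,t')$, with law depending measurably on $q$, such that:*

- *$t$ has law $\sum_jq_j[a_j]$;*
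- *$t'$ takes values in $[0,2L]$ and has the same first $m$ moments as $\mu$;*
- *$\mathbb E(t-t')^2\le C_\mu|q-p|^2$.*

*Proof.* Keep $a_0'=a_0$, and consider the equations
$$\sum_jq_j(a_j')^r=\sum_jp_ja_j^r,\qquad r=1,\dots,m,$$
in the unknowns $a_1',\dots,a_m'$. At $q=p$ and $a'=a$, the Jacobian $(rp_ja_j^{r-1})_{r,j=1}^m$ is a rescaled Vandermonde matrix, so it is invertible. By the implicit function theorem, for $|q-p|\le c_\mu$ there is a smooth solution with entries in $[0,2L]$ and $|a'-a|\le C_\mu|q-p|$. In this case let $(t,t')=(a_j,a_j')$ with probability $q_j$.

If $|q-p|>c_\mu$, draw $t'\sim\mu$ independently of $t$. Then $\mathbb E(t-t')^2\le L^2\le(L/c_\mu)^2|q-p|^2$. ∎

*Proof of Theorem 4.4.* Constants in this proof may depend on $\rho_0$, $\eta$ and $\epsilon$. Let
$$B_0=B(\rho_0),\qquad m=\lceil6/\epsilon\rceil,\qquad\delta=c_1\min\{(nd)^{-1/6},\ n^{-\epsilon/3}d^{-1/2}\},$$
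where $c_1$ is a small constant chosen below.

**Step 1: matching moments.** Take $\nu$ and $L$ from Lemma 6.3, and define probability measures
$$\mu_0\propto[0]+\nu_-+|\nu|,\qquad\mu_1\propto[1]+\nu_++|\nu|.$$
The normalizing constants are equal, because $\nu$ has total mass zero, and they are at most $1+\eta$. So $\mu_0$ and $\mu_1$ have the same first $m$ moments, and both $\mu_0(\{0\})$ and $\mu_1(\{1\})$ are at least $1-\eta$. Moreover $\mu_1=\sum_jp_j[a_j]$ with all $p_j>0$, and $\mu_1$ does not depend on $n$ or $d$.

**Step 2: moving the pure nodes.** Define
$$g(t)=\sqrt{1+2t+Kt^2},\qquad z_k(t)=\frac{e_k+t\mathbf 1}{g(t)},\qquad V=I+\delta\mathbf 1^T\mathbf 1,\qquad u(t)=\frac{t-\delta}{1+K\delta}.$$
For $t\ge0$, $z_k(t)$ is a membership vector, and it is pure at $t=0$. Since $(e_k+u(t)\mathbf 1)V=e_k+t\mathbf 1$, we have
$$e^{\xi(t)}z_k(t)=z_k(u(t))\,V,\qquad\text{where }\ \xi(t)=\log g(t)-\log g(u(t)). \tag{6.4}$$
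Both $\xi$ and $\xi'$ are $O(\delta)$ on $[0,1]$. Therefore
$$|\xi(\delta a_i)-\xi(\delta a_j)|\le C\delta^2\quad\text{for all }i,j. \tag{6.5}$$
With $\beta=(2\delta+K\delta^2)(1+(K-1)\rho_0)$, direct multiplication gives
$$VB_0V=B_0+\beta\mathbf 1^T\mathbf 1=(1+\beta)B(\rho_1),\qquad\rho_1=\frac{\rho_0+\beta}{1+\beta}\ge\rho_0+c\delta. \tag{6.6}$$

**Step 3: the two models.** Choose $\zeta_0>0$ with $e^{4\zeta_0}<\min\{M_\theta,2\}$. Fix a density $\phi$ supported on $[-\zeta_0,\zeta_0]$ whose square root is Lipschitz on $\mathbb R$. Put
$$\phi_j(y)=\phi(y-\xi(\delta a_j)),\qquad\bar\phi=\sum_jp_j\phi_j.$$
Both models have positions $x=e^yz_k(t)$, where $k$ is uniform on $\{1,\dots,K\}$ and independent of $(y,t)$.

- Under $P_0$, the variables $y\sim\bar\phi$ and $t/\delta\sim\mu_0$ are independent.
- Under $P_1$, the variables $\zeta\sim\phi$ and $t/\delta\sim\mu_1$ are independent, and $y=\zeta+\xi(t)$.

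In both cases $y$ has density $\bar\phi$, which is supported on $[-2\zeta_0,2\zeta_0]$ for large $n$.

The network $\mathbb G(P_0)$ follows (2.1) with
$$B=B(\rho_0),\qquad Z=z_k(t),\qquad\theta=e^y/\mathbb Ee^y,\qquad\alpha=(d/n)(\mathbb Ee^y)^2.$$
By (6.4) and (6.6), the network $\mathbb G(P_1)$ follows (2.1) with
$$B=B(\rho_1),\qquad Z=z_k(u(t)),\qquad\theta=e^\zeta/\mathbb Ee^\zeta,\qquad\alpha=(d/n)(1+\beta)(\mathbb Ee^\zeta)^2.$$
Under $P_1$ we have $u(t)\ge0$, with equality when $t=\delta$. In each model $\theta$ and $Z$ are independent, and every community has pure mass at least $(1-\eta)/K\ge\pi_0$. Both models thus belong to $\mathcal C(n,d)$ for large $n$.

**Step 4: an intermediate law.** Under $P_1$, the conditional weights of $t/\delta$ given $y$ are $q_j(y)=p_j\phi_j(y)/\bar\phi(y)$. Since $\bar\phi$ lies between $\min_i\phi_i$ and $\max_i\phi_i$, inequality (6.5) gives $|\phi_j^{1/2}-\bar\phi^{1/2}|\le C\delta^2$ everywhere. Also $p_j\phi_j^{1/2}\le\bar\phi^{1/2}$. Therefore
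$$\bar\phi\,(q_j-p_j)^2=\frac{p_j^2(\phi_j^{1/2}+\bar\phi^{1/2})^2}{\bar\phi}\,\big(\phi_j^{1/2}-\bar\phi^{1/2}\big)^2\le C\delta^4.$$
Integrating over the bounded support of $\bar\phi$ yields $\mathbb E|q(y)-p|^2\le C\delta^4$.

Conditionally on $(y,k)$, apply Lemma 6.5 with $\mu=\mu_1$ and $q=q(y)$, and multiply the resulting pair by $\delta$. This couples $t$ with a variable $t'\in[0,2L\delta]$ such that
$$\mathbb E(t-t')^2\le C\delta^2\,\mathbb E|q(y)-p|^2\le C\delta^6.$$
Let $P_*$ be the law of $e^yz_k(t')$. By Lemma 6.4(a), for small $c_1$,
$$\mathrm{TV}(\mathbb G(P_1),\mathbb G(P_*))\le C\sqrt{nd}\,\delta^3\le Cc_1^3\le1/4.$$

**Step 5: comparison with $P_0$.** The pair $(y,k)$ has the same law under $P_0$ and $P_*$. Given this pair, the position lies on the arc $t\mapsto e^yz_k(t)$. The two conditional laws of the arc parameter are supported on $[0,2L\delta]$ and have the same first $m$ moments.

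If $c_1\le R_0/(2L)$, Lemma 6.4(b) applies with $R=d^{-1/2}$ and $\omega=n^{-\epsilon/3}$. It gives
$$\mathrm{TV}(\mathbb G(P_0),\mathbb G(P_*))\le12e/n.$$
The triangle inequality and (6.6) complete the proof. ∎

*Proof of the lower bounds in Theorem 4.1.* Apply Theorem 4.4 with $\rho_0=(1-m_B)/2$ and $\eta=(1-K\pi_0)/2$. The smallest eigenvalues of the two matrices differ by $\rho_1-\rho_0$. The two risks of any estimator therefore sum to at least $(\rho_1-\rho_0)(1-\mathrm{TV})\ge(\rho_1-\rho_0)/2$. This gives the lower bound in (b). If $d\le n^{1/2-\epsilon}$, then $(nd)^{-1/6}\le n^{-\epsilon/3}d^{-1/2}$, which gives the lower bound in (a). ∎

*Proof of Theorem 4.2.* Fix $B_0$ satisfying C2 with positive entries, such that its $(1,2)$ entry is strictly the largest above the diagonal and its $(1,3)$ and $(2,3)$ entries differ. Such matrices exist near $I$. Set
$$m=\lceil3\log n\rceil,\qquad R=\sqrt{\frac{\log n}{d+\log n}},\qquad\delta=\frac{R_0R}{eL},$$
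with $L$ from Lemma 6.3. Then $\delta$ has the order displayed in (4.1).

We first construct a rotation that preserves the diagonal. For a symmetric $B$ near $B_0$, let $S(B)$ be the skew-symmetric matrix supported on the leading $3\times3$ block with
$$S_{12}=1/B_{12},\qquad S_{23}=1/B_{23},\qquad S_{31}=1/B_{31}.$$
Then $S(B)B$ has zero diagonal. Solve $\dot O=S(OB_0O^T)\,O$ with $O(0)=I$. The solution is orthogonal, and $B=OB_0O^T$ satisfies $\dot B=SB+(SB)^T$. Hence $B$ keeps its unit diagonal and its spectrum. At time zero,
$$\dot B_{12}=B_{13}/B_{23}-B_{23}/B_{13}\ne0.$$
Stopping at time $c\delta$ gives an orthogonal $O$ with $\|O-I\|\le\delta/2$. The matrix $B_1=OB_0O^T$ satisfies C2, and its largest off-diagonal entry differs from that of $B_0$ by at least $c\delta$.

We next construct the memberships. Put $v_k=e_kO$ and $b_k=\mathbf 1+(e_k-v_k)/\delta$, so that the entries of $b_k$ lie in $[1/2,3/2]$. The arcs
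$$z_k(t)=\frac{e_k+t\mathbf 1}{|e_k+t\mathbf 1|},\qquad\gamma_k(t)=\frac{v_k+tb_k}{|v_k+tb_k|}$$
start at $e_k$ and $v_k$, respectively, and meet at $t=\delta$. For $\delta\le t\le L\delta$, both numerators have all entries at least $\delta$ and norm at most 2. They are therefore nonnegative, and they remain so after multiplication by $O^T$.

Let $\nu$ now denote the measure of Lemma 6.3 rescaled to $[\delta,L\delta]$. Define
$$P_0\propto\sum_k\big([e_k]+z_{k\#}\nu_-+\gamma_{k\#}\nu_+\big),\qquad P_1\propto\sum_k\big([v_k]+z_{k\#}\nu_++\gamma_{k\#}\nu_-\big).$$
The network $\mathbb G(P_0)$ follows (2.1) with matrix $B_0$ and $Z=x$. The network $\mathbb G(P_1)$ follows (2.1) with matrix $B_1$ and $Z=xO^T$. Both have $\alpha=d/n$, $\theta\equiv1$, and pure mass at least $(1-\eta)/K$ in each community.

The measure $\sigma=[0]-[\delta]-\nu$ annihilates polynomials of degree at most $m$ and has $\|\sigma\|\le3$. Because $z_k(\delta)=\gamma_k(\delta)$,
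$$P_0-P_1=\frac1{K(1+\|\nu\|)}\sum_k\big(z_{k\#}\sigma-\gamma_{k\#}\sigma\big).$$
Lemma 6.4(b) with $\omega=1/e$ bounds the total variation distance by $12\,n\cdot n\cdot n^{-3}=12/n$. ∎

*Remark (the role of independence).* In Steps 1–3 of the proof of Theorem 4.4, take $y\equiv0$ under both laws, and choose $m$, $R$ and $\delta$ as in the proof of Theorem 4.2. Lemma 6.4(b) then applies directly to $P_0-P_1$, so the two networks are within $12/n$ in total variation. The second model has $\theta\propto e^{-\xi(t)}=1+O(\delta)$, which depends on $Z$, and it satisfies all our other assumptions. Without independence, the lower bound (4.1) therefore applies to $\rho$, for every $K\ge2$.
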